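# Block Majorize-Minimize Subspace Approach with Rough Scalar Potentials: Counterexamples and an Exact Condition on the Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** Chouzenoux and Fest proved convergence of the block majorize-minimize subspace algorithm, with possibly overlapping blocks, for objectives with a Lipschitz gradient. We study how far this hypothesis can be relaxed for coercive objectives $F(x)=H(x)-\sum_e\varphi_e(\langle v_e,x\rangle)$, where $\nabla H$ is Lipschitz and the $\varphi_e$ are convex. These functions always have quadratic majorants. We prove that stationarity of the cluster points, and the convergence rates under the Kurdyka-Łojasiewicz (KL) inequality, hold on this whole class if and only if every intersection of hyperplanes $v_e^\perp$ is spanned by vectors supported in single blocks. If this condition fails, then for every $\alpha>0$ there is one $\mathcal C^1$ semi-algebraic function that admits, under every quasi-cyclic order, a sequence converging no faster than $k^{-\alpha}$ to a saddle point of KL exponent $1/2$. Given a spare coordinate, a $\mathcal C^1$ KL variant admits non-convergent sequences. For differences on a connected graph, no family of proper blocks meets the condition, whatever its overlap, and a nonsmooth example depending on the order drives an open set of initial points to a non-stationary point.

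**Keywords** Block alternating method, majorization-minimization, overlapping blocks, lower bound, counterexample, Kurdyka-Łojasiewicz.

## 1 Introduction

We are interested in the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x)=H(x)-\sum_{e=1}^E\varphi_e(\langle v_e,x\rangle),\tag{1}$$

where $H$ has a Lipschitz gradient, each $\varphi_e:\mathbb R\to\mathbb R$ is convex, and $v_1,\dots,v_E$ are the rows of a given matrix $V$.

This class is natural for Majorization-Minimization (MM). If a potential $\psi$ has a tangent quadratic majorant of curvature at most $\beta$ at every point, then $\frac\beta2t^2-\psi(t)$ is convex. A smooth data term penalized by $\sum_e\psi(\langle v_e,x\rangle)$, as in image restoration [2,3], therefore has the form (1). The potential may be rough, meaning that its derivative is not Lipschitz or does not exist everywhere. The truncated quadratic $\min(t^2,1)$ is an example.

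Chouzenoux and Fest [1] introduced the Block MM Subspace (B2MS) algorithm, which visits possibly overlapping blocks in a quasi-cyclic order. They proved that its cluster points are stationary. Under the Kurdyka-Łojasiewicz (KL) inequality, they also proved convergence of the iterates, with rates. The algorithm only needs majorants, but the analysis needs a Lipschitz gradient to compare partial gradients computed at different iterates.

Earlier work handles roughness in three main ways. The first confines it to a block-separable term [4,5,6,7], or treats a non-separable term through its full proximity operator [8]. The second assumes a regularity property under which blockwise stationarity implies stationarity [9,10]. Without such a property, block methods can stall, for instance on the convex total variation [11]. The third exploits the difference-of-convex structure. Full updates then need no smoothness of the concave part [12], whereas block updates are commonly analyzed through blockwise notions of criticality [13,14]. Stationarity can also be obtained by greedy or random searches on $F$ itself along a spanning set of directions [15]. To our knowledge, the block families for which the conclusions of [1] extend to (1) have not been identified.

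In this letter, we identify them. Call a block family *adapted* to $V$ if every intersection of hyperplanes $v_e^\perp$ is spanned by vectors that are each supported in one block. Under the remaining assumptions of [1], we prove the following.

- For an adapted family, stationarity, convergence and the rates of [1] extend to (1), even when $F$ is neither differentiable nor block separable (Theorems 1 and 2).
- For any other family and any quasi-cyclic order, stationarity fails for some nonsmooth $F$ (Theorem 3), and the rates fail for some $\mathcal C^1$ semi-algebraic $F$ (Theorem 4). If the offending rows leave one coordinate unused, convergence fails too.

The effect of overlap depends strongly on $V$. For $E<N$ generic dense rows, two proper blocks are adapted exactly when they share at least $E$ indices. For differences between neighbouring pixels, no overlap suffices unless one block is the whole image.

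Section 2 presents the algorithm, the assumptions and the condition on the blocks. Section 3 contains two lemmas. Section 4 treats adapted families, and Section 5 gives the counterexamples for all the others.

## 2 Block MM subspace algorithm

### 2.1 Notation

We write $x^j$ for the entries of $x\in\mathbb R^N$, and $t_+=\max(t,0)$. For $\mathcal S\subset[\![1,N]\!]$, $\mathbb R^{\mathcal S}$ is the subspace of vectors vanishing outside $\mathcal S$, and $P_{\mathcal S}$ is the orthogonal projector onto it. For $J\subset[\![1,E]\!]$, the matrix $V_J$ consists of the rows indexed by $J$. The subspace $W_J=\ker V_J$ is called a *flat*, with $W_\emptyset=\mathbb R^N$.

The Clarke subdifferential of (1) is

$$\partial F(x)=\{\nabla H(x)-V^\top\sigma\ :\ \sigma_e\in\partial\varphi_e(\langle v_e,x\rangle)\text{ for all }e\}.\tag{2}$$

It has a closed graph, and it reduces to $\{\nabla F(x)\}$ wherever $F$ is differentiable. A point $x$ is *stationary* if $0\in\partial F(x)$.

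### 2.2 B2MS scheme

Let $\mathbb S$ be a family of subsets, called blocks, that covers $[\![1,N]\!]$. At iteration $k$, select a block $\mathcal S_k\in\mathbb S$, a vector $g_k\in\partial F(x_k)$ and a symmetric positive definite operator $A_k$ on $\mathbb R^{\mathcal S_k}$ such that

$$(\forall s\in\mathbb R^{\mathcal S_k})\quad F(x_k+s)\le Q_k(s)\triangleq F(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,A_ks\rangle.\tag{3}$$

Then select a subspace $\mathcal D_k\subset\mathbb R^{\mathcal S_k}$ and set

$$s_k=\underset{s\in\mathcal D_k}{\arg\min}\ Q_k(s),\qquad x_{k+1}=x_k+s_k.\tag{4}$$

For differentiable $F$, this is the algorithm of [1], with $\mathcal D_k$ the range of its subspace matrix. We abbreviate $P_k=P_{\mathcal S_k}$.

### 2.3 Assumptions

**Assumption 1.** There is $K\ge1$ such that every block of $\mathbb S$ is selected during any $K$ consecutive iterations.

**Assumption 2.** $F$ is coercive and has the form (1), with $\nabla H$ $B$-Lipschitz and each $\varphi_e$ convex.

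**Assumption 3.** There are $\gamma_0,\gamma_1>0$ such that each $\mathcal D_k$ contains a vector $d_k$ with $\langle d_k,g_k\rangle\le-\gamma_0\|P_kg_k\|^2$ and $\|d_k\|\le\gamma_1\|P_kg_k\|$.

**Assumption 4.** There are $\eta,\nu>0$ such that $\eta I\preceq A_k\preceq\nu I$ for all $k$.

**Assumption 5.** For every level $\xi\in\mathbb R$ and every bounded set, there are $\kappa,\zeta>0$ and $\theta\in\,]0,1[$ such that all points $x$ of this set with $|F(x)-\xi|\le\zeta$ satisfy

$$\operatorname{dist}(0,\partial F(x))\ge\kappa|F(x)-\xi|^\theta.\tag{5}$$

The setting of [1] is the case $E=0$. We omit its rank condition on the subspace matrix, since $s_k$ is unique without it. Under Assumption 2, the choice $A_k=BI$ always satisfies (3). Assumption 5 holds for semi-algebraic $F$, by the nonsmooth Łojasiewicz inequality [21] applied to $-F$.

### 2.4 Adapted families

**Definition 1.** The family $\mathbb S$ is *adapted* to $V$ if

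$$(\forall J\subset[\![1,E]\!])\quad W_J=\sum_{\mathcal S\in\mathbb S}\big(W_J\cap\mathbb R^{\mathcal S}\big).\tag{6}$$

A flat that violates (6) is called *deficient*.

For $J=\emptyset$, (6) just says that the blocks cover all indices. The condition does not involve the order of the updates.

**Proposition 1.**

*(i) A partition is adapted if and only if every row of $V$ is supported in one block.*

*(ii) Suppose that $Vx$ lists the differences $x^i-x^j$ along the edges of a graph on $[\![1,N]\!]$. Then $\mathbb S$ is adapted if and only if every connected component lies in some block.*

*(iii) Suppose that $E<N$ and that all square submatrices of $V$ are invertible. If the blocks can be listed so that each one after the first shares at least $E$ indices with the union of its predecessors, then $\mathbb S$ is adapted. A family of two proper blocks is adapted only in this case.*

*Proof.* (i) If every row is supported in one block, each flat is the direct sum of its block parts. Conversely, for $J=\{e\}$, the codimension of the right side of (6) is the number of blocks meeting the support of $v_e$. This number must be at most one.

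(ii) The flat $W_J$ is spanned by the indicator vectors of the components of the subgraph with edge set $J$. This gives sufficiency. If a component $\Gamma$ of the full graph lies in no block, every block-supported vector of $\ker V$ vanishes on $\Gamma$. Since $\mathbf 1_\Gamma\in\ker V$, this flat is deficient.

(iii) Write $W(\mathcal S)=W_J\cap\mathbb R^{\mathcal S}$, which has dimension $(|\mathcal S|-|J|)_+$. When $|\mathcal S\cap\mathcal S'|\ge E$, counting dimensions gives $W(\mathcal S)+W(\mathcal S')=W(\mathcal S\cup\mathcal S')$. Sufficiency follows by induction. For two proper blocks sharing fewer than $E$ indices, take $|J|=E$. The right side of (6) then has dimension $(|\mathcal S|-E)_++(|\mathcal S'|-E)_+<N-E$. □

Thus, beyond the separable case, overlap is indispensable.

## 3 Technical lemmas

**Lemma 1** *Under Assumptions 1-4, for every $k$,*

$$F(x_k)-F(x_{k+1})\ge\max\Big\{\frac\eta2\|s_k\|^2,\ \frac{\gamma_0^2}{2\nu\gamma_1^2}\|P_kg_k\|^2\Big\}.\tag{7}$$

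*The iterates are bounded and $F(x_k)$ decreases to a finite limit $F^\infty$. If $F$ is $\mathcal C^1$, every cluster point is stationary.*

*Proof.* Optimality in (4) gives $\langle g_k,s_k\rangle=-\langle s_k,A_ks_k\rangle$, so that $F(x_k)-Q_k(s_k)=\frac12\langle s_k,A_ks_k\rangle$. Together with (3), this gives the first bound. The second follows from $Q_k(s_k)\le\min_tQ_k(td_k)$. Coercivity gives boundedness and the finite limit.

Consequently, $s_k\to0$ and $P_kg_k\to0$. If $x_k\to\bar x$ along a subsequence, the next $K$ iterates also tend to $\bar x$. When $\nabla F$ is continuous, Assumption 1 then gives $P_{\mathcal S}\nabla F(\bar x)=0$ for every block. □

**Lemma 2** *If $\mathbb S$ is adapted, there is $c_0\in\,]0,1]$ with the following property. For every $u\ne0$, there is a unit vector $d$, supported in a block, such that*

$$\langle d,u\rangle\ge c_0\|u\|,\qquad \operatorname{sign}(\langle v_e,d\rangle)\,\langle v_e,u\rangle\ge c_0\|u\|\quad\text{whenever }\langle v_e,d\rangle\neq0.\tag{8}$$

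*Proof.* The cones $C_\varsigma=\{u:\varsigma_e\langle v_e,u\rangle\ge0\text{ for all }e\}$, with $\varsigma\in\{\pm1\}^E$, cover $\mathbb R^N$. Each is generated by $\ker V$ and the extreme rays of the pointed cone $C_\varsigma\cap(\ker V)^\perp$.

Let $r$ generate such a ray, and let $J$ be the set of constraints active at $r$. Then $W_J=\ker V\oplus\mathbb Rr$. By (6), $W_J$ contains a block-supported vector outside $\ker V$, and a multiple of it lies in $r+\ker V$. Also by (6), $\ker V$ is spanned by block-supported vectors, which we take with both signs. Hence each $C_\varsigma$ is generated by a fixed finite set of block-supported unit vectors.

Let $u\in C_\varsigma\setminus\{0\}$. By Carathéodory's theorem, $u=\sum_l\lambda_ld_l$, where $\lambda_l\ge0$ and the $d_l$ are linearly independent generators of $C_\varsigma$. There are finitely many such independent sets, so $\lambda_l\le c_1\|u\|$ with $c_1$ independent of $u$. Some index $l$ satisfies $\lambda_l\langle d_l,u\rangle\ge\|u\|^2/N$. For this index,

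$$\lambda_l\ge\frac{\|u\|}N,\qquad\langle d_l,u\rangle\ge\frac{\|u\|}{Nc_1},\qquad\varsigma_e\langle v_e,u\rangle\ge\lambda_l|\langle v_e,d_l\rangle|.$$

The nonzero numbers $\langle v_e,d_l\rangle$ have sign $\varsigma_e$ and range over a finite set. Thus $d=d_l$ satisfies (8). □

Lemma 1 follows the descent argument of [1]. Lemma 2 rests on Rockafellar's idea of sign-conformal decomposition [16], which Tseng and Yun [17] used to select blocks under linear constraints.

## 4 Asymptotical behaviour for adapted families

### 4.1 Global convergence

The analysis of [1] bounds the full gradient at an iterate by the recent steps, using Lipschitz continuity. We instead bound a subgradient at a nearby point where $F$ is at least as large.

**Proposition 2.** *Let Assumptions 1-4 hold and let $\mathbb S$ be adapted. There are $c>0$ and points $\widehat x_k$ such that, for all $k$,*

$$F(\widehat x_k)\ge F(x_k),\qquad\|\widehat x_k-x_k\|+\operatorname{dist}(0,\partial F(\widehat x_k))\le c\sqrt{\Delta_k},\tag{9}$$

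*where $\Delta_k=F(x_k)-F(x_{k+K})$.*

*Proof.* Let $M=(B+1)/c_0$. The function $F-\frac M2\|\cdot-x_k\|^2$ is strongly concave. Let $\widehat x_k$ be its maximizer and put $u=\widehat x_k-x_k$. Then $F(\widehat x_k)\ge F(x_k)$ and

$$Mu=\nabla H(\widehat x_k)-V^\top\widehat\sigma\in\partial F(\widehat x_k),\qquad\widehat\sigma_e\in\partial\varphi_e(\langle v_e,\widehat x_k\rangle).$$

It remains to bound $\|u\|$. By (7) and the Cauchy-Schwarz inequality,

$$\rho\triangleq\max_{k\le j<k+K}\|x_j-x_k\|\le\sqrt{2K\Delta_k/\eta}.$$

If $c_0\|u\|\le\rho\|V\|$, we are done. Otherwise, take $d$ from Lemma 2, and $j\in[\![k,k+K-1]\!]$ such that $d\in\mathbb R^{\mathcal S_j}$. Write $g_j=\nabla H(x_j)-V^\top\sigma$ as in (2).

Whenever $\langle v_e,d\rangle\ne0$, (8) shows that $\langle v_e,\widehat x_k-x_j\rangle$ is nonzero and has the sign of $\langle v_e,d\rangle$. Monotonicity of $\partial\varphi_e$ therefore gives $(\widehat\sigma_e-\sigma_e)\langle v_e,d\rangle\ge0$ for every $e$. Hence

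$$\begin{aligned}(B+1)\|u\|\le\langle Mu,d\rangle&=\langle g_j,d\rangle+\langle\nabla H(\widehat x_k)-\nabla H(x_j),d\rangle-\sum_e(\widehat\sigma_e-\sigma_e)\langle v_e,d\rangle\\&\le\|P_jg_j\|+B(\|u\|+\rho).\end{aligned}$$

Thus $\|u\|\le\|P_jg_j\|+B\rho$, and (7) concludes the proof. □

The sign comparison is modelled on proximity theorems for separable convex programs [18]. Measuring stationarity at a proximal point is standard for weakly convex functions [19]. Here it is applied to $-F$.

**Theorem 1** *Under Assumptions 1-4, if $\mathbb S$ is adapted, every cluster point of a B2MS sequence is stationary.*

*Proof.* Lemma 1 gives $\Delta_k\to0$. The result follows from (9) and the closedness of the graph of $\partial F$. □

### 4.2 Sequence convergence and rate

**Theorem 2** *Under Assumptions 1-5, if $\mathbb S$ is adapted, every B2MS sequence has finite length and converges to a stationary point $x^*$. Let $\theta$ be a KL exponent for the level $F^\infty$ on the set of points within distance $1$ of the iterates.*

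*(i) If $\theta>1/2$, then $\|x_k-x^*\|=\mathcal O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.*

*(ii) If $\theta\le1/2$, then $\|x_k-x^*\|=\mathcal O(\varepsilon^k)$ for some $\varepsilon\in\,]0,1[$.*

*Proof.* Put $f_k=F(x_k)-F^\infty$. If some $f_k$ vanishes, the sequence is eventually constant by (7). Assume that none does. By (9), $F(\widehat x_k)\to F^\infty$ and $F(\widehat x_k)-F^\infty\ge f_k$. Applying (5) at $\widehat x_k$ gives $c>0$ such that, for large $k$,

$$f_k-f_{k+K}\ge cf_k^{2\theta}.\tag{10}$$

If $\theta\le1/2$, then $f_k$ decays geometrically, and so does $\|s_k\|\le\sqrt{2f_k/\eta}$.

If $\theta>1/2$, convexity of $t\mapsto t^{1-2\theta}$ and (10) give $f_{k+K}^{1-2\theta}-f_k^{1-2\theta}\ge(2\theta-1)c$. Hence $f_k=\mathcal O(k^{-1/(2\theta-1)})$, and

$$\sum_{j=k}^{2k-1}\|s_j\|\le\sqrt{2kf_k/\eta}=\mathcal O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).$$

Summing this bound over $k,2k,4k,\dots$ gives finite length and the rate. In both cases the limit is stationary by Theorem 1. □

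These are the rates of [1], which go back to [22].

## 5 Counterexamples for all other families

In this section, $W=W_J$ is a deficient flat. We write

$$W_{\mathcal S}=W\cap\mathbb R^{\mathcal S},\qquad W^0=\sum_{\mathcal S\in\mathbb S}W_{\mathcal S},\qquad W^1=W\cap(W^0)^\perp\ne\{0\}.$$

Since the blocks cover all indices, we also have $W^\perp\neq\{0\}$.

All our examples satisfy Assumption 2 with $B=1$. We take $A_k=I$ and any subspace $\mathcal D_k$ containing $P_kg_k$. Assumptions 3 and 4 then hold with all constants equal to one, and (4) becomes

$$x_{k+1}=x_k-P_kg_k.\tag{11}$$

With this metric, adding memory directions to $\mathcal D_k$ does not change the iterates.

### 5.1 Failure of global convergence

**Theorem 3** *Suppose that $\mathbb S$ is not adapted, and fix any order satisfying Assumption 1.*

*(i) For some semi-algebraic $F$ satisfying Assumption 2 and a suitable choice of the $g_k$, scheme (11) remains at a non-stationary point.*

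*(ii) Suppose that $V$ is the difference operator of a graph. There are a subtree $\mathsf T$ of the graph and strongly convex functions $H_j$ with $1$-Lipschitz derivatives, depending on the order, for which*

$$F(x)=\sum_{j=1}^NH_j(x^j)-\frac12\sum_{\{i,j\}\in\mathsf T}|x^i-x^j|\tag{12}$$

*has the following property. From every point of a nonempty open set, (11) visits only points where $F$ is differentiable, and it converges to a non-stationary point.*

*Proof.* (i) Take a unit vector $h\in W^1$. For each block, $P_{\mathcal S}h$ is orthogonal to $W_{\mathcal S}$, which is the kernel of $V_J$ on $\mathbb R^{\mathcal S}$. Hence $P_{\mathcal S}h=P_{\mathcal S}V_J^\top\sigma^{\mathcal S}$ for some $\sigma^{\mathcal S}$. With $\mu=\max_{\mathcal S}\|\sigma^{\mathcal S}\|_\infty$, let

$$F(x)=\tfrac12\|x\|^2+\langle h,x\rangle-\mu\|V_Jx\|_1.$$

The vectors $g_k=h-V_J^\top\sigma^{\mathcal S_k}\in\partial F(0)$ satisfy $P_kg_k=0$, so (11) remains at the origin. Yet $\langle g,h\rangle=1$ for every $g\in\partial F(0)$.

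(ii) By Proposition 1, some component $\Gamma$ lies in no block. Let $\mathsf T$ be a spanning tree of $\Gamma$. We will concentrate the non-vanishing part of the gradient on one vertex, which always avoids the current block.

*Moving root.* For $i\in\Gamma$, let $\pi_k(i)$ be a vertex of $\Gamma\setminus\mathcal S_k$ nearest to $i$ in $\mathsf T$. By König's lemma, there is an infinite sequence with $i_k=\pi_k(i_{k+1})$ for all $k$. Then $i_k\notin\mathcal S_k$, and the tree path $i_k=p_0,p_1,\dots,p_l=i_{k+1}$ has $p_1,\dots,p_l\in\mathcal S_k$. We allow $l=0$. At time $k$, we root $\mathsf T$ at $i_k$ and let $n_k(j)$ be the number of descendants of $j$, including $j$.

*Heights.* Put $G=K^N+1$ and $h_0(j)=-G\operatorname{dist}_{\mathsf T}(j,i_0)$. For $j\in\Gamma$, define

$$h_{k+1}(j)=\begin{cases}h_k(i_k)+aG&\text{if }j=p_a,\ 1\le a\le l,\\ h_k(j)+K^{n_k(j)}&\text{if }j\in\mathcal S_k\setminus\{p_1,\dots,p_l\},\\ h_k(j)&\text{if }j\notin\mathcal S_k.\end{cases}$$

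We claim that, at every time, each parent is strictly higher than its children. This is clear at time $0$. Assume it up to time $k$. At each step up to $k$, the vertices $p_1,\dots,p_l$ then gain more than $G$.

Consider an edge with parent $i$ and child $j$ at time $k+1$. Let $k'\le k+1$ be the earliest time since which it has kept this orientation. The height gap at time $k'$ is $G$, because either $k'=0$ or the edge lay on the path of step $k'-1$.

During steps $k',\dots,k$, the edge is not on the path. So $j$ has a constant number $n<N$ of descendants, is none of $p_1,\dots,p_l$, and gains at most $K^n$ per step. The parent gains at least $K^{n+1}$ whenever it is updated, which happens at least once in every $K$ steps. The gap at time $k+1$ is therefore at least $G-K^{n+1}\ge1$. This proves the claim.

*The function.* Set $x_k^j=8^{-h_k(j)}$ for $j\in\Gamma$. The successive distinct values $\alpha_0>\alpha_1>\cdots$ of coordinate $j$ satisfy $\alpha_{n+1}\le\alpha_n/8$. Define a continuous function $\tau_j$ by

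$$\tau_j=\alpha_1\text{ on }[\alpha_0/2,+\infty[,\qquad\tau_j(\alpha_n)=\alpha_{n+1}\ \ (n\ge1),\qquad\tau_j=0\text{ on }]-\infty,0],$$

with affine interpolation elsewhere. Its slopes lie in $[0,1/3]$. Let

$$H_j'(t)=t-\tau_j(t)+1-\tfrac12\deg_{\mathsf T}(j),$$

so that $H_j'$ has slopes in $[2/3,1]$. For $j\notin\Gamma$, take $H_j(t)=t^2/2$ and $x_k^j=0$.

At $x_k$, each child has a strictly larger coordinate than its parent, so $F$ is differentiable there. At a vertex $j\ne i_k$ of $\Gamma$, the edge terms of (12) contribute $\frac12\deg_{\mathsf T}(j)-1$ to the partial derivative. Hence $\partial_jF(x_k)=x_k^j-\tau_j(x_k^j)$. Since $i_k\notin\mathcal S_k$, the sequence $(x_k)$ obeys (11).

This sequence tends to $0$. Every $g\in\partial F(0)$ satisfies

$$\langle g,\mathbf 1_\Gamma\rangle=\sum_{j\in\Gamma}\big(1-\tfrac12\deg_{\mathsf T}(j)\big)=1,$$

so the limit is not stationary.

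Finally, perturb $x_0$ slightly. The strict inequalities at the first $K$ iterates persist. Since $\tau_j$ is constant near $\alpha_0$, each coordinate in $\Gamma$ takes its unperturbed value at its first update. The other coordinates become $0$ at their first update. The two sequences therefore coincide from time $K$ on. □

### 5.2 Failure of the rate and of sequence convergence

For $\mathcal C^1$ functions, cluster points are always stationary by Lemma 1. The other conclusions of [1] can still fail.

**Theorem 4** *Let $W_J$ be a deficient flat.*

*(i) For an integer $m\ge2$, put $q=1+1/m$ and*

$$F(x)=\frac14\|x\|^2-\frac1q\sum_{e\in J}|\langle v_e,x\rangle|^q.\tag{13}$$

*This function is $\mathcal C^1$ and semi-algebraic. It satisfies Assumptions 2 and 5, with $\theta=1/2$ at level $0$. For every order satisfying Assumption 1, some sequence (11) converges to the saddle point $0$ with*

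$$\|x_k\|\ge c\,(k+1)^{-1/(m-1)}\quad\text{for all }k\text{ and some }c>0.$$

*(ii) Suppose also that $V_J$ has a zero column. There is a $\mathcal C^1$ function satisfying Assumptions 2 and 5, with $\theta=1/2$ at level $0$, such that for every order satisfying Assumption 1, some sequence (11) has $F^\infty=0$ and does not converge.*

For a graph, (ii) applies whenever some connected proper subset of the vertices lies in no block: take for $J$ a spanning tree of that subset. This covers, for instance, an image with several rows in which some row is contained in no block.

One construction serves for both parts. For (ii), call $z$ the coordinate of the zero column, and let $x$ collect the other coordinates. Deleting $z$ from $V_J$ and from the blocks leaves the flat deficient, because both $W$ and $W^0$ split off the $z$-axis. For (i), append a dummy coordinate $z$ to every block. From now on, $W$, its subspaces and $P_k$ refer to the variable $x$.

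Decompose

$$x=u+w+y\in W^0\oplus W^1\oplus W^\perp,$$

and let $\Phi(x)=\frac1q\sum_{e\in J}|\langle v_e,x\rangle|^q=\Phi(y)$. This function is strictly convex on $W^\perp$, and its gradient lies in $W^\perp$. By homogeneity, $\Phi(y)$ is comparable to $\|y\|^q$, and $\|\nabla\Phi(y)\|$ is comparable to $\|y\|^{1/m}$. Define

$$F(x,z)=\frac14\|x\|^2-\Phi(x)+\lambda\,a(\|w\|)\sin z+\frac14(|z|-1)_+^2,\qquad a(t)=\frac{t^2\sin(\log t)}{1+t^2},\tag{14}$$

with $a(0)=0$. For (i), we take $\lambda=0$. Then $z$ remains at its initial value $0$, and (14) reduces to (13). For (ii), we take $m=3$ and a small $\lambda>0$.

We first check the assumptions. We have $|a(t)|\le\min(1,t^2)$ and $|a'(t)|=\mathcal O(\min(1,t))$, and $a''$ is bounded on $]0,+\infty[$. For small $\lambda$, the function $H=F+\Phi$ thus has a $1$-Lipschitz gradient. Write $F=F_1(y)+F_2(u,w,z)$, where $F_1(y)=\frac14\|y\|^2-\Phi(y)$, and put

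$$\varrho^2=\|u\|^2+\|w\|^2+(|z|-1)_+^2.$$

For small $\lambda$,

$$\tfrac18\varrho^2\le F_2\le\tfrac12\varrho^2,\qquad\tfrac14\varrho\le\|\nabla F_2\|\le\varrho.\tag{15}$$

Since $q<2$, $F$ is coercive. At a stationary point of $F_1$, Euler's identity gives $F_1=(\frac14-\frac1{2q})\|y\|^2$, which is negative unless $y=0$. Therefore

$$\nabla F(x,z)=0\ \text{ and }\ F(x,z)\ge0\quad\Longrightarrow\quad x=0,\ \ |z|\le1.\tag{16}$$

The function $F_1$ is semi-algebraic, so it satisfies Assumption 5. Its only stationary point at level $0$ is the origin, near which $|F_1|^{1/2}=\mathcal O(\|y\|^{q/2})$ and $\|\nabla F_1\|$ is comparable to $\|y\|^{1/m}$. As $q/2>1/m$, the exponent $1/2$ is valid at that level.

These properties pass to $F$. Where $F_2$ is bounded away from zero, so is $\|\nabla F\|$, by (15). Elsewhere, take $\theta\ge1/2$ and use $|F-\xi|^\theta\le|F_1-\xi|^\theta+F_2^\theta$ together with (15).

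**Proposition 3.** *For every order satisfying Assumption 1, scheme (11) applied to (14) has a sequence $(x_k,z_k)$ such that $F(x_k,z_k)\to0$, $x_k\to0$, and $t_k=\|w_k\|$ satisfies*

$$t_k>0,\qquad|t_{k+1}-t_k|\le c\,t_k^m\quad\text{for all }k.\tag{17}$$

*Proof.* The construction uses a small parameter $\varepsilon>0$. Constants denoted by $c$ or hidden in $\mathcal O(\cdot)$ are independent of $k$ and $\varepsilon$. We write $f_k=F(x_k,z_k)$.

*Step 1: a sequence with nonnegative values.* We use a linking argument, as in the saddle point theorem [20]. Fix a unit vector $h\in W^1$, and $r>0$ such that $F_1(y)<0$ for $0<\|y\|\le r$. Consider the disc

$$D=\{(\varepsilon h+y,0)\ :\ y\in W^\perp,\ \|y\|\le r\}.$$

We have $F\le\varepsilon^2$ on $D$. For small $\varepsilon$, we also have $F<0$ on its relative boundary $\partial D$.

By (3), $F$ does not exceed its initial value along the segment of a step. On $\partial D$, the continuous map given by the first $n$ iterations is therefore homotopic to the inclusion, within $\{F<0\}\subset\{y\ne0\}$. If this map sent all of $D$ into $\{F<0\}$, taking $y$-components would contract the sphere $\|y\|=r$ inside $W^\perp\setminus\{0\}$. This is impossible.

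The initial points in $D$ for which $f_n\ge0$ thus form a nonempty compact set. These sets are nested. A point of their intersection gives a sequence with

$$0\le f_k\le\varepsilon^2\quad\text{for all }k.\tag{18}$$

By Lemma 1 and (16), $x_k\to0$ and $f_k\to0$.

*Step 2: $\sup_k\|y_k\|\to0$ as $\varepsilon\to0$.* Otherwise, take $\varepsilon\to0$ and windows of $K$ steps whose first points have $\|y\|$ bounded away from zero. By coercivity, we may assume that these points converge and that all windows use the same list of blocks. By (7) and (18), the steps and block gradients in these windows tend to zero. The limit is then a stationary point with $F=0$ and $y\ne0$, contrary to (16).

*Step 3: the sequence stays very close to $W$.* We claim that there are $\vartheta<1$ and $c>0$ such that, for small $\varepsilon$ and all $k$,

$$\Phi(y_k)\le\max\big\{\vartheta\,\Phi(y_{k+K}),\ c\,f_k^{(m+1)/2}\big\}.\tag{19}$$

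If not, then for each $n$ there is a window violating (19) with $\varepsilon\le1/n$, $\vartheta=1-1/n$ and $c=n$. Renumber its indices as $0,\dots,K$, and pass to a subsequence with a fixed list of blocks. Let $R=\max_{0\le j\le K}\|y_j\|>0$. Step 2 gives $R\to0$, and the violation gives $\sqrt{f_0}=o(R^{1/m})$. By (11),

$$P_j\nabla\Phi(y_j)=x_{j+1}-x_j+P_j\nabla_xH(x_j,z_j).$$

Here $\|x_{j+1}-x_j\|\le\sqrt{2f_0}$ and $\|\nabla_xH(x_j,z_j)\|\le R+\varrho_j$. Moreover, (15) gives $\varrho_j^2\le8(f_j+\Phi(y_j))$. Since $1>q/2>1/m$, we obtain

$$\|P_j\nabla\Phi(y_j)\|=\mathcal O\big(\sqrt{f_0}+R+R^{q/2}\big)=o(R^{1/m}).$$

Along a further subsequence, $y_j/R\to\bar y_j$. By homogeneity, $P_j\nabla\Phi(\bar y_j)=0$ for $j<K$. The vector $\bar y_{j+1}-\bar y_j$ belongs to the projection of $\mathbb R^{\mathcal S_j}$ onto $W^\perp$, so it is orthogonal to $\nabla\Phi(\bar y_j)$. Strict convexity gives $\Phi(\bar y_{j+1})>\Phi(\bar y_j)$ unless $\bar y_{j+1}=\bar y_j$.

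The violation also gives $\Phi(\bar y_0)\ge\Phi(\bar y_K)$. Hence all the $\bar y_j$ equal one unit vector $\bar y$. The blocks of the window cover all indices, so $\nabla\Phi(\bar y)=0$. This contradiction proves (19).

Now iterate (19). Since $(f_k)$ is nonincreasing and $(y_k)$ is bounded, we get $\Phi(y_k)\le cf_k^{(m+1)/2}$, that is,

$$\|y_k\|=\mathcal O(f_k^{m/2}).\tag{20}$$

In particular, $t_k\le\varrho_k=\mathcal O(\varepsilon)$, and $F_1(y_k)\le0$ for small $\varepsilon$.

*Step 4: the component $w$ moves slowly.* Let $\Pi_k$ be the orthogonal projector onto $W_{\mathcal S_k}$, and let $s_k=x_{k+1}-x_k$. On $\mathbb R^{\mathcal S_k}$, the projection onto $W^\perp$ has kernel $W_{\mathcal S_k}$. Therefore

$$\|s_k-\Pi_ks_k\|\le c\|y_{k+1}-y_k\|.$$

Also, $\nabla_xF-\frac12u$ is orthogonal to $W^0$, so $\Pi_ks_k=-\frac12\Pi_ku_k$. With (20), this gives

$$w_{k+1}=w_k+\mathcal O(f_k^{m/2}),\qquad u_{k+1}=(I-\tfrac12\Pi_k)u_k+\mathcal O(f_k^{m/2}).\tag{21}$$

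A product of $K$ consecutive maps $I-\frac12\Pi_k$ preserves the norm of a vector only if that vector is orthogonal to every $W_{\mathcal S}$. There are finitely many such products, so their norms on $W^0$ are bounded by some $\vartheta'\in[\frac12,1[$. Next, let $b_k=(|z_k|-1)_+$. We have $b_{k+1}\le\frac12b_k+\lambda t_k^2$ when $z$ is updated, and $b_{k+1}=b_k$ otherwise.

We prove by induction over the multiples $k$ of $K$ that

$$t_k>0,\qquad\max(\|u_k\|,b_k)\le t_k.\tag{22}$$

This holds at $k=0$. If it holds at $k$, then (15) gives $f_j\le f_k\le\frac32t_k^2$ for all $j\ge k$. By (21), $|t_{j+1}-t_j|\le ct_k^m$. For small $\varepsilon$, it follows that $t_k/2\le t_j\le2t_k$ for $k\le j\le k+K$. Since $m\ge2$,

$$\max(\|u_{k+K}\|,b_{k+K})\le\vartheta't_k+ct_k^2\le t_k-ct_k^2\le t_{k+K},$$

where the middle inequality holds for small $\varepsilon$. This proves (22) at $k+K$. The bounds obtained within each window give (17). □

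*Proof of Theorem 4.* The assumptions were checked above. Take the sequence of Proposition 3.

(i) Since $t_k\to0$, (17) shows that $t_{k+1}^{1-m}-t_k^{1-m}$ is bounded. Hence $\|x_k\|\ge t_k\ge c(k+1)^{-1/(m-1)}$. The origin is a saddle point, because near it $F$ is positive on $W\setminus\{0\}$ and negative on $W^\perp\setminus\{0\}$.

(ii) Here $m=3$ and $\lambda>0$. Suppose that $z_k\to z^*$. Then $|z^*|\le1$ by Lemma 1 and (16). Whenever $z$ is updated,

$$z_{k+1}-z_k=-\lambda a(t_k)\cos z_k-\tfrac12\operatorname{sign}(z_k)(|z_k|-1)_+.\tag{23}$$

Assume first that $z^*\ge0$. For large $k$, we have $z_k>-1$ and $\cos z_k\ge\frac12$. Put $\beta_n=\exp(\pi/6-2\pi n)$ and $I_n=[\beta_n,\exp(2\pi/3)\beta_n]$. For large $n$, $a\ge\beta_n^2/4$ on $I_n$.

The sequence $(t_k)$ tends to zero, and by (17) it crosses $I_n$ in steps of size $\mathcal O(\beta_n^3)$. It therefore spends at least $c\beta_n^{-2}$ consecutive iterations in $I_n$. During these iterations, (23) shows that $z_k$ never increases, and that it falls by at least $\lambda\beta_n^2/8$ in every $K$ steps. The total fall is bounded below by a positive constant independent of $n$. This contradicts the convergence of $(z_k)$.

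If $z^*<0$, the same argument on the intervals $\exp(-\pi)I_n$ gives a rise bounded below by a positive constant. □

## 6 Conclusion

For objectives of the form (1), condition (6) marks exactly how far the stationarity and rate guarantees of [1] extend beyond Lipschitz gradients. It depends only on the operator $V$ and on the blocks. When it fails, no quasi-cyclic order restores these guarantees.

The $\mathcal C^1$ counterexamples start from specially chosen points and approach saddle points, while the example with an open set of initial points is nonsmooth. The non-convergent example is not semi-algebraic and uses a spare coordinate. We leave open whether it can be made semi-algebraic, and which condition should replace (6) for potentials of vector arguments.

## References

1. E. Chouzenoux, J.-B. Fest, Convergence analysis of block majorize-minimize subspace approach, manuscript.
2. E. Chouzenoux, J. Idier, S. Moussaoui, A majorize-minimize strategy for subspace optimization applied to image restoration, IEEE Transactions on Image Processing 20 (6) (2011) 1517–1528.
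3. E. Chouzenoux, A. Jezierska, J.-C. Pesquet, H. Talbot, A majorize-minimize subspace approach for $\ell_2$-$\ell_0$ image regularization, SIAM Journal on Imaging Sciences 6 (1) (2013) 563–591.
4. J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Mathematical Programming 146 (2014) 459–494.
5. E. Chouzenoux, J.-C. Pesquet, A. Repetti, A block coordinate variable metric forward-backward algorithm, Journal of Global Optimization 66 (3) (2016) 457–485.
6. Y. Xu, W. Yin, A globally convergent algorithm for nonconvex optimization based on block coordinate update, arXiv:1410.1386 (2014).
7. L. Briceño-Arias, P. Gonçalves, G. Lauga, N. Pustelnik, E. Riccietti, A flexible block-coordinate forward-backward algorithm for non-smooth and non-convex optimization, arXiv:2510.26477 (2025).
8. P. Latafat, A. Themelis, P. Patrinos, Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems, arXiv:1906.10053 (2019).
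9. P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, Journal of Optimization Theory and Applications 109 (2001) 475–494.
10. M. Razaviyayn, M. Hong, Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, SIAM Journal on Optimization 23 (2) (2013) 1126–1153.
11. C.-O. Lee, C. Nam, Primal domain decomposition methods for the total variation minimization, based on dual decomposition, SIAM Journal on Scientific Computing 39 (2) (2017).
12. T. Liu, T. K. Pong, A. Takeda, A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection, Computational Optimization and Applications 73 (2019).
13. T. Pham Dinh, V. N. Huynh, H. A. Le Thi, V. T. Ho, Alternating DC algorithm for partial DC programming problems, Journal of Global Optimization 82 (2022).
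14. P. Fatemi, H. Maskan, A. Yurtsever, S. Sra, The multi-block DC function class: theory, algorithms, and applications, arXiv:2604.17560 (2026).
15. A. Beck, N. Hallak, On the convergence to stationary points of deterministic and randomized feasible descent directions methods, SIAM Journal on Optimization 30 (1) (2020).
16. R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and its Applications, University of North Carolina Press, 1969, pp. 104–127.
17. P. Tseng, S. Yun, Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, Journal of Optimization Theory and Applications 140 (2009) 513–535.
18. D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, Journal of the ACM 37 (4) (1990) 843–862.
19. D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM Journal on Optimization 29 (1) (2019) 207–239.
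20. P. H. Rabinowitz, Minimax Methods in Critical Point Theory with Applications to Differential Equations, American Mathematical Society, 1986.
21. J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM Journal on Optimization 17 (4) (2007) 1205–1223.
22. H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Mathematical Programming 116 (1) (2009) 5–16.
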